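# THE SHARP THRESHOLD FOR ADAPTING TO AN UNKNOWN DEMICONTRACTIVE CONSTANT IN PSEUDOMONOTONE VARIATIONAL INEQUALITIES WITH FIXED POINT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns common solutions of an $L$-Lipschitz pseudomonotone variational inequality and finitely many multivalued $k$-demicontractive fixed point problems in a Hilbert space. We assume that a common solution exists and that the endpoint condition holds. We construct a method that knows neither $k$, nor $L$, nor the distance $D$ to the solution set. Put $\kappa=\min\{(1-k)/2,\,1/(5L)\}$. Given $\varepsilon>0$ and a budget of $T$ evaluations, the method returns a point with residual at most $(1+\varepsilon)D/(\kappa\sqrt T)$, provided that $T\ge C_\varepsilon(1+\log_2\log_2(1/\kappa))$. Step size reductions cost $O(\log(2+L))$ further operator values in total. In infinite dimensions, no deterministic method has a leading constant below $1$, even if it knows $k$ and $D$, and the doubly logarithmic threshold has the optimal order. Under an additional norm-closedness condition, a version without a budget converges strongly to the viscosity solution with residual $o(n^{-1/2})$ after $n$ evaluations, and it needs no weak continuity or demiclosedness. We also obtain the asymptotically minimax error in Lipschitz convex minimization with exact subgradients and unknown distance to a minimizer, beyond a doubly logarithmic threshold.

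**Keywords.** Demicontractive multivalued mappings; Oracle complexity; Parameter-free method; Price of adaptivity; Variational inequality problem.

**2020 Mathematics Subject Classification.** 47J25, 65K15, 90C25, 90C60.

## 1. Introduction

Throughout, $C$ is a nonempty, closed, and convex subset of a real Hilbert space $H$. The *variational inequality problem* for an operator $A:H\to H$ asks for $p\in C$ with

$$\langle Ap,x-p\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Its solution set is written $VI(C,A)$. The operator $A$ is *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$. Tseng's method [2] for (1.1) reads

$$y_n=P_C(x_n-\gamma Ax_n),\qquad x_{n+1}=y_n-\gamma(Ay_n-Ax_n).$$

It can be run without the Lipschitz constant $L$ of $A$, because the one inequality in which $L$ is needed can be tested at $x_n$ and $y_n$.

Fixed point constraints behave differently. A mapping $S:H\to H$ with fixed point set $F(S)\ne\emptyset$ is *$k$-demicontractive*, where $0\le k<1$, if

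$$\langle x-Sx,x-p\rangle\ge\tfrac{1-k}{2}\|x-Sx\|^2,\quad\forall x\in H,\ p\in F(S);\tag{1.2}$$

see Hicks and Kubicek [3] and Mărușter [4]. This inequality contains the unknown point $p$, so it cannot be tested at an iterate. Yet $k$ determines the step. With $D=d(x_1,F(S))$, the Mann iteration $x_{n+1}=x_n-\frac{1-k}{2}(x_n-Sx_n)$ satisfies

$$\min_{n\le T}\|x_n-Sx_n\|\le\frac{2D}{(1-k)\sqrt T}.\tag{1.3}$$

Normalized steps of length $D/\sqrt T$ give the same bound. Thus either $k$ or $D$ suffices for (1.3), but usually neither is available.

Common solutions of (1.1) and demicontractive fixed point problems were studied in [5, 6]. Recently, Mewomo, Ogunsola, and Alakoya [1] treated multivalued mappings $S_1,\dots,S_m$. They follow a self-adaptive inertial Tseng step $w_n\mapsto z_n$ by

$$u_n=\beta_{n,0}z_n+\sum_{i=1}^m\beta_{n,i}v_{n,i},\quad v_{n,i}\in S_iz_n,\qquad x_{n+1}=\alpha_n\gamma f(w_n)+(I-\alpha_nG)u_n,$$

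where $f$ is a contraction and $G$ is strongly positive. They prove strong convergence without knowledge of $L$, assuming that $\|A\cdot\|$ is weakly sequentially lower semicontinuous on $C$ and that each $I-S_i$ is demiclosed at zero.

However, their weights must satisfy $\liminf_n(\beta_{n,0}-k)\beta_{n,i}>0$, which requires a bound on $k$. The choice $\beta_{n,0}=n/(n+1)$, $\alpha_n=1/(n+5)$ in their experiments avoids $k$, but it violates this condition and can fail. For $C=H=\mathbb R$, $A=0$, $S_i\equiv\{0\}$, $\gamma f\equiv1$, and $G=I$, it gives $x_n\to1/2$.

Parameter-free methods are known for cocoercive operators [7] and for contractions [8], whose constants can be tested on pairs of points. AdaGrad-type iterations adapt to an unknown scaling of $I-S$ [9, 10], but the standard bounds for such steps have the optimal order only when a length parameter is tuned to $D$.

The closest results concern nonsmooth convex minimization with unknown $D$. Carmon and Hinder [11] attain the optimal error up to a multiplicative doubly logarithmic factor. They also show that an unbounded multiplicative *price of adaptivity* is unavoidable with stochastic gradients [12]. With exact subgradients, the optimal order is reached after a problem-dependent number of steps in [13]; see also the expanding-radius method of [14]. Mishchenko and Defazio [15] give a lower bound that applies when the number of steps is doubly logarithmic in the uncertainty about $D$. As far as we know, it has not been determined, in either setting, whether a multiplicative loss is necessary with exact information.

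We show that it is not. Our results are the following.

(i) For the problem of [1], a method that knows none of $k$, $L$, and $D$ attains the analogue of (1.3) up to a factor $1+\varepsilon$. This holds once its budget exceeds a threshold that is doubly logarithmic in the unknown constants and independent of $D$ (Theorem 4.2).

(ii) For deterministic methods in infinite dimensions, the price of not knowing $k\le k_0$ and $D$ tends to $1$ as $T\to\infty$ *if and only if* $\log\log\frac1{1-k_0}=o(T)$ (Corollary 6.1).

(iii) A version without a budget converges strongly to the viscosity solution, with a residual bound of optimal order. It needs no weak continuity property of $A$, and norm-closedness replaces demiclosedness (Theorem 4.3).

(iv) In Lipschitz convex minimization with exact function values and subgradients, the multiplicative factor of [11] can be replaced by $1+\varepsilon$ beyond a doubly logarithmic threshold (Theorem 5.1).

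The upper bounds rest on one search theorem (Theorem 4.1), whose proof uses several known devices. These are relaxation steps for linear inequalities [16], the Prod weight update with several learning rates [17, 18], geometric families of time intervals [19], and the idea of searching with erroneous answers [20]. The new point is that every query serves many relaxation runs at once, and that the progress made on a wrong branch of the search is inherited by later runs. For (iii), we add viscosity shrinking projections [21, 22].

Section 2 collects preliminaries. The algorithms are stated in Section 3 and analyzed in Section 4. Section 5 treats convex minimization, Section 6 gives the lower bounds, and Section 7 concludes.

## 2. Preliminaries

We write $P_Q$ for the metric projection onto a nonempty closed convex set $Q$, and $t_+=\max\{t,0\}$. The projection is nonexpansive, and

$$\langle x-P_Qx,\,P_Qx-p\rangle\ge0,\quad\forall x\in H,\ p\in Q.\tag{2.1}$$

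Let $CB(H)$ be the family of nonempty closed bounded subsets of $H$, with the Pompeiu–Hausdorff metric $\mathcal H$. For $S:H\to CB(H)$, put $F(S)=\{p:p\in Sp\}$. The mapping $S$ is *$k$-demicontractive* if $F(S)\neq\emptyset$ and

$$\mathcal H(Sx,Sp)^2\le\|x-p\|^2+k\,d(x,Sx)^2,\quad\forall x\in H,\ p\in F(S).$$

For single-valued mappings, this is equivalent to (1.2). The next two facts are standard.

**Lemma 2.1.**

(i) *If $x,v\in H$ and $0<\gamma\le1$, then $\|x-P_C(x-\gamma v)\|\ge\gamma\|x-P_C(x-v)\|$.*

(ii) *If closed convex sets $Q_j$ decrease to $Q\ne\emptyset$, then $P_{Q_j}x\to P_Qx$ for every $x\in H$.*

*Proof.* (i) Put $e=x-P_C(x-\gamma v)$ and $e'=x-P_C(x-v)$. Two applications of (2.1) give $\langle e/\gamma-e',e'-e\rangle\ge0$. Hence $(\|e\|/\gamma-\|e'\|)(\|e'\|-\|e\|)\ge0$, so $\|e\|\le\|e'\|\le\|e\|/\gamma$.

(ii) For $j\ge i$, (2.1) gives $\|P_{Q_j}x-P_{Q_i}x\|^2\le d(x,Q_j)^2-d(x,Q_i)^2$. These distances are nondecreasing and at most $d(x,Q)$. Thus the projections converge to a point of $Q$ within distance $d(x,Q)$ of $x$. □

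Fix integers $b\ge16$ and $R\ge1$. A *block* is a set of integers $(s,t]=\{s+1,\dots,t\}\subset\{1,\dots,R\}$ such that, for some integer $i\ge0$, both $s$ and $t$ are multiples of $2^i$ and $0<t-s\le b2^i$.

**Lemma 2.2.** *There are at most $2bR$ blocks. Any $n\ge1$ consecutive integers in $\{1,\dots,R\}$ contain a block of length at least $(1-4/b)n$.*

*Proof.* For each $i$, there are at most $R/2^i$ choices of $t$ and then at most $b$ choices of $s$. This proves the first claim.

If $n\le b$, the given integers form a block. Otherwise, take the least $i$ with $n\le b2^i$, and move both endpoints inward to multiples of $2^i$. This removes fewer than $2^{i+1}<4n/b$ integers. □

## 3. The Algorithms

Let $S_1,\dots,S_m:H\to CB(H)$. We use the following assumptions.

(A1) The set $\Omega=VI(C,A)\cap\bigcap_{i=1}^mF(S_i)$ is nonempty.

(A2) The operator $A$ is pseudomonotone and $L$-Lipschitz continuous.

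(A3) Each $S_i$ is $k$-demicontractive, and $S_ip=\{p\}$ for all $p\in\Omega$.

(A4) If $\xi_n\to\xi$ in norm and $d(\xi_n,S_i\xi_n)\to0$, then $\xi\in F(S_i)$.

Only Theorem 4.3 uses (A4). The following quantities appear in the analysis but are not given to the algorithms (we read $1/0$ as $\infty$):

$$\kappa=\min\Big\{\frac{1-k}2,\frac1{5L}\Big\},\qquad\Lambda=\log_2\log_2\frac1\kappa\ge0 .$$

Accuracy is measured by

$$\operatorname{res}(x)=\max\{\|x-P_C(x-Ax)\|,\ d(x,S_1x),\dots,d(x,S_mx)\}.$$

**Evaluations.** An *evaluation at $x$* chooses arbitrary points $v_i\in S_ix$ and returns the number

$$\rho(x)=\max\{\|x-P_C(x-Ax)\|,\ \|x-v_1\|,\dots,\|x-v_m\|\}\ge\operatorname{res}(x)$$

together with a vector $g(x)$ of norm at most $1$, defined as follows.

- If $\rho(x)=0$, then $g(x)=0$.
- If $\rho(x)=\|x-v_i\|>0$ for some $i$, then $g(x)=(x-v_i)/\|x-v_i\|$ for one such $i$.
- Otherwise, put $y=P_C(x-\gamma Ax)$. Halve $\gamma$ and recompute $y$ until $\gamma\|Ax-Ay\|\le\frac12\|x-y\|$. Then put $y^+=y-\gamma(Ay-Ax)$ and $g(x)=(x-y^+)/\|x-y^+\|$.

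The step size starts at $\gamma=1$ and is carried from one evaluation to the next. An evaluation uses one value of each $S_i$ and at most two values of $A$ and of $P_C$, plus one more value of $A$ and of $P_C$ per halving. A halving requires $\gamma>1/(2L)$. Hence $\gamma\ge\min\{1,1/(4L)\}$ always, and there are at most $\log_2\max\{1,4L\}$ halvings in an entire run.

**The search procedure.** Algorithm 1 asks *queries* $x\in H$ and receives arbitrary *answers* $g\in H$ with $\|g\|\le1$. Its inputs are a center $a\in H$, a radius $E>0$, and integers $b\ge16$ and $T\ge2b^5$. We state it for $a=0$; in general, the origin is moved to $a$. Put

$$K=\Big\lfloor\frac{T}{b^3(b+6)}\Big\rfloor,\quad R=bK,\quad N=b^3R,\quad W=\lceil\log_2(b\sqrt N)\rceil,\quad\sigma(r)=\frac{2^{r+1}E}{\sqrt N}\quad(r\in\mathbb R).\tag{3.1}$$

Then $K\ge b$. Also $W\le K$, because $b\sqrt N\le K^{7/2}\le2^K$. The procedure runs for $R$ rounds and maintains three kinds of objects.

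- A *list* of adjacent real intervals, initially consisting of $(-2^K,2^K]$ alone. Its leftmost member is called the *first interval* and is always denoted by $(\ell,u]$.
- A set of *records* $(z,c,h)$, each consisting of a point, a *credit*, and a *height*. Initially, the only record is $(0,0,-\infty)$. The *best record below $r$* is a record of largest credit among those with $h\le r$.
- *Jobs.* A job $J$ has a period $(s,t]$ of rounds, a demand $\delta_J=b^3(t-s)$, a weight $w_J$ that starts at $1$, a triple $(z_J,c_J,h_J)$ that starts as a copy of a record, and a position $r_J$.

A *pinned* job has a fixed position, whereas the position of a *floating* job is always the current value of $u$. A job is *active* until its credit has increased by at least $\delta_J$, and then it *finishes*. When a floating job finishes, its triple is added to the records.

---

**Algorithm 1.** For $n=1,\dots,R$, perform round $n$ as follows.

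**Step 1.** For each block $(n-1,t]$, create a floating job with this period from the best record below $\ell$.

If $n-1$ is a positive multiple of $K$, then for each $r\in\frac1b\mathbb Z\cap(\ell-W,\ell+1]$, also create a job pinned at $r$, with period $(n-1,R]$, from the best record below $r$.

**Step 2.** While some job whose period ends at $n$ is active, query the point $x$ determined by

$$\sum_{J\text{ active}}\frac{w_J}{\sqrt{\delta_J}}\Big(z_J-\frac{x}{\sigma(r_J)}\Big)=0,\tag{3.2}$$

and process the answer $g$ as follows.

(a) If $\langle g,x\rangle<-\sigma(u)/b$, delete the first interval. If the list is now empty, stop the algorithm.

(b) Otherwise, for every active job put $\beta_J=\big(1+\langle g,z_J-x/\sigma(r_J)\rangle\big)_+$ and update

$$z_J\leftarrow z_J-\beta_Jg,\qquad c_J\leftarrow c_J+\beta_J^2,\qquad h_J\leftarrow\max\{h_J,r_J\}.\tag{3.3}$$

If no job finishes at this query, also update every active weight:

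$$w_J\leftarrow w_J\Big(1-\frac{\beta_J-1}{2\sqrt{\delta_J}}\Big).\tag{3.4}$$

**Step 3.** Replace the first interval by its two halves.

---

**Algorithm 2.** The inputs are $a\in H$ and integers $b\ge16$ and $T\ge2b^5$.

**Step 1.** Evaluate at $a$. If $\rho(a)=0$, return $a$.

**Step 2.** Run Algorithm 1 with center $a$ and radius $E=\rho(a)\sqrt T/2$, evaluating at each query $x$. Answer $g(x)$ if $\rho(x)\ge\|x-a\|/\sqrt T$, and answer $(x-a)/\|x-a\|$ otherwise.

**Step 3.** Return an evaluated point $\bar x$ with the least value of $\tilde\rho(x)=\max\{\rho(x),\|x-a\|/\sqrt T\}$.

---

**Algorithm 3.** Choose $a_0\in H$ and a contraction $f:H\to H$, and put $Q_0=H$. For $j=0,1,\dots$, put $T_j=2^{21+j}$ and proceed as follows.

**Step 1.** Output the point $x_j$ returned by Algorithm 2 with $a=a_j$, $b=16$, and $T=T_j$.

**Step 2.** Put $\xi_{j,0}=a_j$ and $\xi_{j,n+1}=\xi_{j,n}-T_j^{-2/3}g(\xi_{j,n})$ for $0\le n<T_j$.

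**Step 3.** Put

$$Q_{j+1}=\{p\in Q_j:\langle g(\xi_{j,n}),\xi_{j,n}-p\rangle\ge0,\ 0\le n<T_j\},\qquad a_{j+1}=P_{Q_{j+1}}f(a_j).$$

---

**Remark 3.1.** Position $r$ represents the guess that all answers separate the queries from some point $p$ by a margin of about $\sigma(r)$. Under this guess, a record with credit $c$ and height at most $r$ proves that $\|p\|\ge\sigma(r)\sqrt c$. Case (a) rules out the guesses far below $u$, while case (b) yields information on all guesses above $u$ at once. The pinned jobs handle the few guesses in between.

**Remark 3.2.** The constants have not been optimized, and the scales $\sigma(r)$ cover a doubly exponential range. Our results concern the number of evaluations in exact arithmetic, and we make no claim about numerical performance.

## 4. Convergence Analysis

We first show that each evaluation separates its point from $\Omega$.

**Lemma 4.1.** *Under (A1)–(A3), every evaluation satisfies*

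$$\langle g(x),x-p\rangle\ge\kappa\rho(x),\quad\forall p\in\Omega.\tag{4.1}$$

*Consequently, $\kappa\rho(x)\le d(x,\Omega)$, and $\Omega$ is closed and convex.*

*Proof.* The case $\rho(x)=0$ is clear. For $v_i\in S_ix$, (A3) gives

$$\|v_i-p\|^2\le\mathcal H(S_ix,S_ip)^2\le\|x-p\|^2+k\|x-v_i\|^2.$$

Expanding the left side gives $\langle x-v_i,x-p\rangle\ge\frac{1-k}2\|x-v_i\|^2$, which settles the second case.

In the third case, Lemma 2.1(i) gives $\|x-y\|\ge\gamma\rho(x)>0$. Since $\|(x-y^+)-(x-y)\|\le\frac12\|x-y\|$, the vector $x-y^+$ is nonzero and makes an angle of at most $\pi/6$ with $x-y$. By (2.1) and pseudomonotonicity,

$$\langle x-y^+,y-p\rangle=\langle x-\gamma Ax-y,y-p\rangle+\gamma\langle Ay,y-p\rangle\ge0.$$

Therefore

$$\langle g(x),x-p\rangle\ge\langle g(x),x-y\rangle\ge\tfrac{\sqrt3}2\min\{1,\tfrac1{4L}\}\rho(x)\ge\kappa\rho(x).$$

The distance bound follows from the Cauchy–Schwarz inequality. Finally, (4.1) extends to every $p$ in the closed convex hull of $\Omega$. If $x$ lies in this hull, then taking $p=x$ gives $\rho(x)=0$, so $x\in\Omega$. □

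The next two lemmas hold for arbitrary answers of norm at most $1$. We take $a=0$ in both.

**Lemma 4.2.** *Algorithm 1 is well defined and makes at most $T-1$ queries.*

*Proof.* There are at most $2bR$ floating jobs and at most $(b-1)b(W+1)\le bR$ pinned jobs. Call a query *ordinary* if (3.4) is performed. Every other query deletes an interval or finishes a job, so there are at most $R+3bR$ other queries.

At an ordinary query, every active job has $\beta_J^2<\delta_J$. Hence $\theta_J:=(\beta_J-1)/(2\sqrt{\delta_J})<1/2$. The weights therefore stay positive, and (3.2) has a unique solution. Since $\beta_J-1\ge\langle g,z_J-x/\sigma(r_J)\rangle$, equation (3.2) gives $\sum_Jw_J\theta_J\ge0$. Thus (3.4) does not increase the total weight. Letting finished jobs keep their last weights, we have at all times

$$\sum_{\text{all }J}w_J\le3bR=3N/b^2.\tag{4.2}$$

Using $\ln(1-\theta)\ge-\theta-\theta^2$ for $\theta\le1/2$, together with $\delta_J\ge1$, we obtain

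$$\ln(1-\theta_J)\ge-\frac{2(\beta_J-1)+(\beta_J-1)^2}{4\sqrt{\delta_J}}=\frac{1-\beta_J^2}{4\sqrt{\delta_J}}.$$

Let $\nu_J$ count the ordinary queries made while $J$ is active. The sum of $\beta_J^2$ over these queries is less than $\delta_J$, so $\ln w_J\ge(\nu_J-\delta_J)/(4\sqrt{\delta_J})$. Since $\ln w\le\frac34\sqrt w$ for all $w>0$, it follows that

$$\nu_J\le\delta_J+3\sqrt{\delta_Jw_J}.\tag{4.3}$$

By (4.2) and (4.3), every round terminates.

Let $O_n$ be the number of ordinary queries in the first $n$ rounds. If round $n$ contains no query, then $O_n=O_{n-1}$. Otherwise, some job $J$ with period $(s,n]$ is active just before the last query of that round. It has been active since the start of round $s+1$, so $O_n=O_s+\nu_J$.

Going backward from the last round, we can thus write the total number of ordinary queries as $\sum_{J\in\mathcal J}\nu_J$, where the jobs in $\mathcal J$ have disjoint periods. In particular, $\sum_{J\in\mathcal J}\delta_J\le N$. By (4.2), (4.3), and the Cauchy–Schwarz inequality, this number is at most $N+3\sqrt3N/b$. The total number of queries is therefore at most

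$$N\Big(1+\frac{3\sqrt3}b+\frac3{b^2}+\frac1{b^3}\Big)<N\Big(1+\frac6b\Big)=b^3(b+6)K\le T.\qquad\square$$

**Lemma 4.3.** *Let $p\in H$ and $r\in\frac1b\mathbb Z\cap(-2^K,0]$. Suppose that every query $x$ of Algorithm 1 and its answer $g$ satisfy*

$$\langle g,x-p\rangle\ge(1+1/b)\,\sigma(r).\tag{4.4}$$

*Then $\|p\|\ge(1-4/b)\sqrt N\,\sigma(r)$.*

*Proof.* Put $q=p/\sigma(r)$. We may assume that $\|q\|\le\sqrt N$.

*Claim 1. The list never becomes empty, and $\ell<r+W$ at all times.*

If $(\ell,u]$ is deleted, then (4.4) gives

$$-\|p\|\le\langle g,p\rangle\le\langle g,x\rangle<-\sigma(u)/b.$$

Hence $2^{u-r}<b\|q\|\le2^W$, so $u<r+W\le K<2^K$. The initial value of $\ell$ is less than $r$, and $\ell$ changes only through deletions. This proves the claim.

*Claim 2. The inequality*

$$\|q-z\|^2+c\le\|q\|^2\tag{4.5}$$

*holds for every record or floating job of height at most $r$, and for every job pinned at $r$.*

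It holds for the initial record. Heights never decrease, and a job pinned at $r$ starts from a record of height at most $r$. By induction, it suffices to show that (3.3) preserves (4.5) for a job pinned at $r$, and for a floating job when $u\le r$. In both cases,

$$\langle g,x/\sigma(r_J)-q\rangle\ge1.\tag{4.6}$$

For the pinned job, this follows directly from (4.4). For the floating job, put $\lambda=\sigma(u)/\sigma(r)\in(0,1]$ and $\omega=\langle g,x\rangle/\sigma(u)$. In case (b) we have $\omega\ge-1/b$, so (4.4) gives

$$\omega-\langle g,q\rangle=\big(\lambda\omega-\langle g,q\rangle\big)+(1-\lambda)\omega\ge1+\tfrac1b-\tfrac1b=1.$$

If $\beta_J>0$, then (4.6) gives $\langle g,z_J-q\rangle\ge\beta_J$, and hence

$$\|z_J-\beta_Jg-q\|^2\le\|z_J-q\|^2-\beta_J^2.$$

This is also true when $\beta_J=0$, and the claim follows.

*Claim 3. If $\ell<r-1$ at the end of round $n$, then at that time there is a record of height at most $r$ and credit at least $b^3(1-4/b)(n-2K-2)$.*

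The $n$ intervals bisected so far are distinct dyadic subintervals of $(-2^K,2^K]$, and their left endpoints are less than $r-1$. Those containing $r$ have length greater than $1$, so there are at most $K+1$ of them. All the others lie to the left of $r$.

Let $I_1,\dots,I_\nu$ be the maximal intervals among these others, ordered from left to right. The parent of $I_i$ has been bisected and, by maximality, contains $r$. Thus $I_i$ is the left half of its parent, and $\nu\le K+1$.

Suppose that $I_i$ is bisected in round $s_i$, and that $n_i$ proper subintervals of $I_i$ have been bisected by the end of round $n$. Then

$$\sum_in_i\ge n-2K-2.$$

After round $s_i$, the first interval stays inside $I_i$ until all of $I_i$ has been deleted. Hence these $n_i$ bisections occur in the consecutive rounds $(s_i,s_i+n_i]$, and the first interval lies in $I_i$ throughout those rounds.

For each $i$ with $n_i\ge1$, Lemma 2.2 provides a block in $(s_i,s_i+n_i]$ of length at least $(1-4/b)n_i$. Let $J_i$ be its floating job. This job finishes by the end of its period, with height at most $\max I_i<r$.

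If $i'<i$ and both jobs are defined, then $J_{i'}$ has finished when $J_i$ is created, and at that moment $\ell\ge\max I_{i'}$. The record of $J_{i'}$ is therefore eligible in Step 1. So the initial credit of $J_i$ is at least the final credit of $J_{i'}$. Consequently, the last of these jobs finishes with credit at least $b^3(1-4/b)\sum_in_i$. If there is no such job, the initial record suffices. This proves the claim.

Now let $n_0$ be the largest multiple of $K$ in $[0,R]$ such that either $n_0=0$ or $\ell<r-1$ at the end of round $n_0$. The conclusion of Claim 3 holds for $n_0$, trivially so if $n_0=0$. Put

$$c^*=b^3(1-4/b)(R-3K-2).$$

If $n_0\ge R-K$, then Claim 3 gives a record of height at most $r$ and credit at least $c^*$.

Otherwise, put $n_1=n_0+K<R$. At the start of round $n_1+1$, the maximality of $n_0$ and Claim 1 give $r\in(\ell-W,\ell+1]$. A job pinned at $r$ is therefore created. It finishes with credit at least

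$$b^3(1-4/b)(n_0-2K-2)+b^3(R-n_1)\ge c^*.$$

In both cases, Claim 2 gives

$$\|q\|^2\ge c^*\ge b^3(1-4/b)(R-4K)=(1-4/b)^2N.\qquad\square$$

**Theorem 4.1.** *For arbitrary answers of norm at most $1$, Algorithm 1 makes at most $T-1$ queries $x_t$. Their answers $g_t$ satisfy*

$$\min_t\,\langle g_t,x_t-p\rangle<\Big(1+\frac{15}b\Big)\frac{\Delta}{\sqrt T}$$

*simultaneously for all $\Delta\in[2^{1-2^K}E,\,E]$ and all $p\in H$ with $\|p-a\|\le\Delta$.*

*Proof.* The query count is Lemma 4.2. Take $a=0$, and put $\tau=\Delta/((1-4/b)\sqrt N)$. Then $\sigma(-2^K)\le\tau<\sigma(0)$.

Let $r$ be the least element of $\frac1b\mathbb Z$ with $\sigma(r)>\tau$. Then $r\in(-2^K,0]$ and $\sigma(r)\le2^{1/b}\tau\le(1+1/b)\tau$. Since $\|p\|<(1-4/b)\sqrt N\sigma(r)$, Lemma 4.3 shows that some query violates (4.4). For that query,

$$\langle g_t,x_t-p\rangle<\frac{(1+1/b)^2}{1-4/b}\,\frac\Delta{\sqrt N}\le\Big(1+\frac9b\Big)\frac\Delta{\sqrt N}.$$

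Moreover,

$$T<(K+1)b^3(b+6)\le\Big(1+\frac1b\Big)\Big(1+\frac6b\Big)N\le\Big(1+\frac7{2b}\Big)^2N.$$

The result follows because $(1+\frac9b)(1+\frac7{2b})\le1+\frac{15}b$ for $b\ge16$. □

We can now prove the main result.

**Theorem 4.2.** *Assume (A1)–(A3), let $D=d(a,\Omega)$, and let*

$$T\ge2b^4(b+\Lambda).\tag{4.7}$$

*Then Algorithm 2 makes at most $T$ evaluations, and its output satisfies*

$$\operatorname{res}(\bar x)\le\Big(1+\frac{15}b\Big)\frac{D}{\kappa\sqrt T},\qquad\|\bar x-a\|\le\frac{2D}\kappa.$$

*Proof.* The count follows from Theorem 4.1. Put $\mu=(1+15/b)D/\sqrt T$. Both estimates follow once we find an evaluated point with $\tilde\rho\le\mu/\kappa$.

If $\rho(a)\le D/(\kappa\sqrt T)$, then $a$ is such a point. Otherwise, Lemma 4.1 and $\kappa\le1/2$ give

$$\frac{2\kappa E}{\sqrt T}=\kappa\rho(a)\le D<\kappa\rho(a)\sqrt T\le E.$$

By (4.7), $K\ge\lfloor b+\Lambda\rfloor\ge\Lambda+1$, so $1/\kappa\le2^{2^{K-1}}$. Also $T\le2K^5\le4^K$, so $\sqrt T\le2^{2^{K-1}}$. Hence $D\in[2^{1-2^K}E,E]$.

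Theorem 4.1, with $p=P_\Omega a$ and $\Delta=D$, yields a query $x$ whose answer $g$ satisfies $\langle g,x-p\rangle<\mu$. If $\rho(x)\ge\|x-a\|/\sqrt T$, then $g=g(x)$, and (4.1) gives $\tilde\rho(x)=\rho(x)<\mu/\kappa$.

Otherwise, $g=(x-a)/\|x-a\|$, and so $\|x-a\|-D\le\langle g,x-p\rangle<\mu\le D$. In this case,

$$\tilde\rho(x)=\frac{\|x-a\|}{\sqrt T}\le\frac{2D}{\sqrt T}\le\frac\mu\kappa.\qquad\square$$

**Theorem 4.3.** *Assume (A1)–(A4). The sequences $\{a_j\}$ and $\{x_j\}$ of Algorithm 3 converge in norm to the unique point $\hat x$ with $\hat x=P_\Omega f(\hat x)$. If $x_j$ is the latest output after $n\ge2^{20}(16+\Lambda)$ evaluations, then*

$$\operatorname{res}(x_j)\le\frac{5\,d(a_j,\Omega)}{\kappa\sqrt n}.$$

*In particular, this residual is $o(n^{-1/2})$. If $f\equiv a_0$, then $d(a_j,\Omega)\le d(a_0,\Omega)$ for all $j$.*

*Proof.* By Lemma 4.1, the set $Q=\bigcap_jQ_j$ contains $\Omega$. Let $\alpha<1$ be a contraction constant of $f$, and let $x^*$ be the fixed point of $P_Qf$. Then

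$$\|a_{j+1}-x^*\|\le\alpha\|a_j-x^*\|+\|P_{Q_{j+1}}f(x^*)-P_Qf(x^*)\|.$$

By Lemma 2.1(ii), it follows that $a_j\to x^*$.

We next show that $x^*\in\Omega$. For any $p\in H$, Step 2 gives

$$\|\xi_{j,i+1}-p\|^2\le\|\xi_{j,i}-p\|^2-2T_j^{-2/3}\langle g(\xi_{j,i}),\xi_{j,i}-p\rangle+T_j^{-4/3}.$$

For $p=x^*\in Q_{j+1}$, the inner products are nonnegative. Summing, we get

$$\max_i\|\xi_{j,i}-x^*\|^2\le\|a_j-x^*\|^2+T_j^{-1/3}\to0.$$

For a fixed $p\in\Omega$, summing and using (4.1) gives

$$2\kappa T_j^{1/3}\min_{i<T_j}\rho(\xi_{j,i})\le\|a_j-p\|^2+T_j^{-1/3}.$$

Thus there are points converging to $x^*$ in norm whose residuals tend to zero. By the continuity of $A$ and (A4), $x^*\in\Omega$. Since $x^*=P_Qf(x^*)$ and $\Omega\subset Q$, we have $x^*=P_\Omega f(x^*)$. Hence $x^*=\hat x$.

For large $j$, Theorem 4.2 gives $\|x_j-a_j\|\le2d(a_j,\Omega)/\kappa\to0$. Therefore $x_j\to\hat x$.

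If $x_j$ is the latest output after $n$ evaluations, then $n\le2(T_0+\dots+T_j)+T_{j+1}<6T_j$. So the assumed bound on $n$ implies (4.7) for $T_j$ and $b=16$. The residual estimate follows from Theorem 4.2, because $2\sqrt6<5$.

Finally, if $f\equiv a_0$, then $a_j=P_{Q_j}a_0$, and nonexpansiveness gives $\|a_j-P_\Omega a_0\|\le\|a_0-P_\Omega a_0\|$. □

**Remark 4.1.** The hypotheses of [1, Theorem 4.1] imply (A1)–(A4). The operator $G-\gamma f$ chosen there is strongly monotone and Lipschitz, so $I-\tau(G-\gamma f)$ is a contraction for small $\tau>0$. With this contraction, Algorithm 3 converges to the solution selected in [1].

## 5. Applications

**5.1. Convex minimization with unknown distance to a minimizer.** If $\psi$ is convex with a Lipschitz gradient, Theorems 4.2 and 4.3 apply with $A=\nabla\psi$. Theorem 4.1 also covers nonsmooth functions.

Let $\psi:H\to\mathbb R$ be convex and continuous, with a minimizer $p$ over $C$. Suppose that at each $y\in C$ we can compute $\psi(y)$ and a subgradient of norm at most $M$. Neither $M$ nor $\|a-p\|$ is known.

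**Theorem 5.1.** *Let $a\in H$ and $D_0>0$, and let $b\ge16$ and $T\ge2b^5$ be integers. There is a deterministic method with these inputs that uses at most $T$ function values, subgradients, and projections onto $C$, and returns $\bar y\in C$ with the following property. If $\Delta=\max\{\|a-p\|,D_0\}$ and*

$$T\ge2b^4\big(b+\log_2\log_2(2\Delta/D_0)\big),$$

*then*

$$\psi(\bar y)-\min_C\psi\le\Big(1+\frac{15}b\Big)\frac{M\Delta}{\sqrt T}.$$

*Proof.* Run Algorithm 1 with $E=2^{2^K-1}D_0$. The assumption on $T$ gives $K\ge\log_2\log_2(2\Delta/D_0)$, so $\Delta\in[2^{1-2^K}E,E]$.

We handle the constraint as in [23]. At a query $x$, put $y=P_Cx$ and compute a subgradient $s$ at $y$. Let $\tilde s=s+t(x-y)$, where $t\ge0$ is the least number such that $\langle\tilde s,x-y\rangle\ge0$. Then $\tilde s$ is either $s$ or an orthogonal projection of $s$, so $\|\tilde s\|\le M$. Answer $g=\tilde s/\|\tilde s\|$, or $g=0$ if $\tilde s=0$. By (2.1),

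$$\psi(y)-\psi(p)\le\langle s,y-p\rangle\le\langle\tilde s,y-p\rangle\le\langle\tilde s,x-p\rangle=\|\tilde s\|\langle g,x-p\rangle.$$

Return the point $y$ with the least function value, and apply Theorem 4.1. □

In high dimensions, deterministic methods that know $M$ and the radius $\Delta$ have worst-case error at least $M\Delta/\sqrt{T+1}$ [24]. Hence the bound of Theorem 5.1 is asymptotically minimax as $b\to\infty$.

## 6. Worst-Case Examples

In this section, $H$ is infinite dimensional, $C=H$, $A=0$, $a=0$, and there is one single-valued mapping $S$. Thus $\kappa=(1-k)/2$. A *deterministic method* evaluates $S$ at points $x_1,\dots,x_T$ and returns a point $x_{T+1}$. Each of these points may be an arbitrary function of the earlier values.

We use resisting oracles in the manner of [25]. The bisection over scales below is related to the lower bound in [15]. The following lemma turns the oracle's answers into an actual mapping.

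**Lemma 6.1.** *Let $p\in H$ and $k\in[0,1)$. Suppose that finitely many distinct points $x_t$ and nonzero vectors $g_t$ satisfy $\langle g_t,x_t-p\rangle\ge\frac{1-k}2\|g_t\|^2$. Then there is a Lipschitz $k$-demicontractive mapping $S:H\to H$ such that $F(S)=\{p\}$, $I-S$ is demiclosed at zero, and $x_t-Sx_t=g_t$ for all $t$.*

*Proof.* The hypothesis implies that $x_t\ne p$ and that

$$h_t=\frac{(1-k)g_t-(x_t-p)}{\|x_t-p\|}$$

has norm at most $1$. Choose $\eta>0$ so that the balls of radius $\eta$ about the points $x_t$ are disjoint. Define

$$h(x)=\sum_t\Big(1-\frac{\|x-x_t\|}\eta\Big)_+h_t,\qquad Sx=x-\frac{x-p+\|x-p\|h(x)}{1-k}.$$

Then $S$ is Lipschitz, $Sp=p$, and $x_t-Sx_t=g_t$. Since $\|h(x)\|\le1$, we have $\|(1-k)(x-Sx)-(x-p)\|\le\|x-p\|$. Squaring gives (1.2) for this $p$.

Suppose that $\xi_n-S\xi_n\to0$. No subsequence converges to any $x_t$, because $g_t\ne0$. Hence $\limsup_n\|h(\xi_n)\|<1$, and the formula for $S$ gives $\xi_n\to p$. This proves both $F(S)=\{p\}$ and demiclosedness. □

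**Theorem 6.1.** *Fix a deterministic method with $T$ evaluations. In both statements below, $S$ has the properties listed in Lemma 6.1 and $D=d(0,F(S))$.*

(i) *For any $k\in[0,1)$ and $D>0$, even if both are given to the method, there is such an $S$ with*

$$\|x_{T+1}-Sx_{T+1}\|=\frac{2D}{(1-k)\sqrt{T+1}}.$$

(ii) *Suppose that $k$ and $D$ are not given to the method. For every integer $n\in[0,T]$, there are $k$ with $1-k\ge4^{-2^n}$ and such an $S$ with*

$$\|x_{T+1}-Sx_{T+1}\|=\frac{2D}{(1-k)\sqrt{T-n+5}}>0.$$

*Proof.* We prescribe $g_t=x_t-Sx_t$ successively for $t=1,\dots,T+1$. A repeated point receives its earlier value, in place of the value specified below.

(i) Choose a unit vector $e_t$ orthogonal to $x_t,e_1,\dots,e_{t-1}$. Put $\mu=D/\sqrt{T+1}$ and $g_t=(\mu/\kappa)e_t$. At the end, put $p=-\mu\sum_te_t$. Then $\|p\|=D$ and $\langle g_t,x_t-p\rangle=\kappa\|g_t\|^2$. Lemma 6.1 gives the required mapping.

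(ii) Fix a unit vector $e$. Consider the $2^n$ candidates $\kappa_i=\frac124^{-i}$, where $1\le i\le2^n$. The intervals $(\kappa_i,3\kappa_i)$ are disjoint.

Let $t\le n$. The number $\langle x_t,e\rangle$ belongs to at most one of these intervals. If $\nu$ candidates remain, then at least $\lfloor\nu/2\rfloor$ of their intervals lie on the same side of this number. Keep those candidates. Put $g_t=e$ if their intervals lie to the left, and $g_t=-e$ if they lie to the right. At a repeated point, keep all remaining candidates.

After $n$ steps, some candidate $\kappa$ remains, and it satisfies

$$\langle g_t,x_t-2\kappa e\rangle\ge\kappa,\quad\forall t\le n.$$

For $t>n$, choose a unit vector $e_t$ orthogonal to $e,x_t,e_{n+1},\dots,e_{t-1}$, and put $g_t=e_t$. Finally, let

$$p=2\kappa e-\kappa\sum_{t=n+1}^{T+1}e_t,\qquad k=1-2\kappa.$$

For every $t$, we have $\|g_t\|=1$ and $\langle g_t,x_t-p\rangle\ge\kappa$. Also $\|p\|=\kappa\sqrt{T-n+5}$. Lemma 6.1 completes the proof. □

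For $k_0\in[3/4,1)$, define the price of adaptivity relative to (1.3) by

$$\Pi(T,k_0)=\inf\ \sup\ \frac{(1-k)\sqrt T\,\|x_{T+1}-Sx_{T+1}\|}{2\,d(0,F(S))}.$$

The infimum is over deterministic methods with at most $T$ evaluations, which may depend on $k_0$. The supremum is over all $k\in[0,k_0]$ and all $k$-demicontractive $S:H\to H$ with $0\notin F(S)$.

**Corollary 6.1.** *Let $\Lambda_0=\log_2\log_2\frac2{1-k_0}$. Then*

$$\Pi(T,k_0)\ge\sqrt{\frac{T}{(T-\Lambda_0)_++8}}.$$

*Moreover, $\Pi(T,k_0)\le1+15/b$ for every integer $b\ge16$ with $T\ge2b^4(b+\Lambda_0)$. Consequently, if $T\to\infty$ and $k_0$ varies with $T$, then*

$$\Pi(T,k_0)\to1\quad\Longleftrightarrow\quad\Lambda_0/T\to0.$$

*Proof.* The upper bound is Theorem 4.2. For the lower bound, put $n^*=\lfloor\log_2\log_4\frac1{1-k_0}\rfloor$, so that $n^*\ge\max\{0,\Lambda_0-3\}$. Apply Theorem 6.1(ii) with $n=\min\{T,n^*\}$, noting that $T-n\le(T-\Lambda_0)_++3$.

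If $\Lambda_0/T\to0$, then $b$ may be chosen to tend to infinity, and both bounds tend to $1$. Otherwise, along a subsequence, the lower bound stays above a constant greater than $1$. □

## 7. Conclusion

Under (A1)–(A3), ignorance of both the demicontractive constant and the distance to the solution set need not multiply the cost of finding an approximate common solution. Beyond a doubly logarithmic number of evaluations, the bound available with known constants is attained up to a factor arbitrarily close to $1$. For deterministic methods in infinite dimensions, both this factor and the order of the threshold are optimal, already for a single fixed point problem. With (A4), the optimal order is compatible with strong convergence to the viscosity solution. We have not determined the best dependence of the threshold on $\varepsilon$.
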